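# Iterate Convergence of Stochastic Subspace Descent via Capped Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic subspace descent (SSD) moves along the projection of the gradient onto a random subspace. When a line search selects the step size, that step size depends on the subspace, and the average step is no longer a gradient step. We ask whether the iterates still converge on a smooth convex function. The answer depends on whether the search is capped. For Armijo backtracking, and for minimization over a bounded interval of step sizes, we prove that the expected length of the whole trajectory is at most a constant times the initial distance to the solution set. The iterates therefore converge almost surely to a minimizer. This holds for every subspace dimension, needs no growth condition or bounded level sets, and allows the search to use a sufficiently accurate bi-fidelity surrogate. For exact line search without a cap, and every proper subspace dimension, we construct a smooth convex function on which the iterates fail to converge with probability arbitrarily close to one.

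## 1 Introduction

Consider the problem of finding a point of

$$\mathcal X^*=\operatorname*{arg\,min}_{x\in\mathbb R^D}f(x),\tag{1.1}$$

where $f$ is convex and $\nabla f$ is $L$-Lipschitz. Stochastic subspace descent (Kozak et al., 2021) uses $\ell\le D$ directional derivatives per iteration. Its update is

$$x_{k+1}=x_k-\alpha_kv_k,\qquad v_k=\Pi_k\nabla f(x_k),\tag{1.2}$$

where $\Pi_k$ is the orthogonal projection onto a uniformly random $\ell$-dimensional subspace.

Cheng, Doostan and Becker (2025) choose $\alpha_k$ by a line search, either on $f$ or on a one-dimensional surrogate built from a low-fidelity model. They report large gains over fixed steps. For convex $f$ with bounded level sets, and backtracking on $f$ itself, they bound the expected objective gap. This leaves a basic question: when the minimizer is not unique, does the method settle on one?

The standard proof does not apply. If $\alpha_k$ is chosen before $\Pi_k$, the mean step is a multiple of $-\nabla f(x_k)$, and the squared distance to each minimizer is almost a supermartingale. A line search chooses $\alpha_k$ after seeing $\Pi_k$. For example, on a quadratic with $\Pi_k=uu^\top$, backtracking returns a step size $\alpha(u)$ determined by the curvature along $u$. The mean step is then

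$$-\mathbb E[\alpha(u)uu^\top]\,\nabla f(x_k),$$

which in general is not parallel to the gradient. This bias is of the same order as the step, so square summability of the steps does not control it.

We show that, when the search is restricted to $[0,\alpha_{\max}]$,

$$\mathbb E\sum_{k\ge0}\|x_{k+1}-x_k\|\le C\operatorname{dist}(x_0,\mathcal X^*).$$

Without that restriction, the iterates can oscillate forever.

### 1.1 Related Work

**Random Subspaces and Line Search.** Kozak et al. (2023) prove almost sure convergence of the iterates on convex functions for step sizes fixed in advance. Stich et al. (2013) bound objective values for line search along a random direction. Cheng et al. (2025) do so for general $\ell$, and a recent preprint (arXiv:2612.46709) gives complexity bounds for exact and Armijo searches that adapt to matrix smoothness. We know of no result on iterate convergence for general smooth convex $f$ when $\ell<D$ and the step comes from a line search.

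**Deterministic Line Search.** For $\ell=D$, Armijo iterates converge on convex functions (Burachik et al., 1995). Exact line search iterates need not (Bolte and Pauwels, 2022). That counterexample fits level sets to one prescribed trajectory. Ours also works by designing nested level sets, but it must control a random trajectory.

**Length of Descent Paths.** Manselli and Pucci (1991) bound the length of steepest descent curves using mean width. Their argument applies to self-contracted sequences, which never move away from any of their later points. This gives length bounds for deterministic gradient and proximal methods (Gupta et al., 2021; Böhm and Daniilidis, 2022). Daniilidis et al. (2019) allow a small relative violation of self-contraction. Our Lemma 2.6 adapts the same argument to additive violations.

**Random Walks.** We study the objective as seen from the current iterate, a viewpoint borrowed from random walks in random environments (Kozlov, 1985). Our induction over faces of the gradient range resembles the method of induced chains (Fayolle et al., 1995).

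### 1.2 Contributions

1. We prove finite expected length, and hence almost sure convergence, for SSD with capped line search on every smooth convex function that has a minimizer.
2. The result allows surrogate errors. In the convex case, it covers the combination of $\ell<D$ with a bi-fidelity search, whose analysis Cheng et al. (2025) leave to future work.
3. We show that removing the cap destroys convergence for every $1\le\ell<D$.

Section 2 treats capped searches, Section 3 gives the counterexample, and Section 4 concludes. The lemmas are proved in the appendices.

## 2 Capped Line Search on a Random Subspace

Throughout, $\|\cdot\|$ is the Euclidean norm, $f^*=\min f$, and $\theta=\ell/D$. Cheng et al. (2025) use the direction $\theta^{-1}v_k$. We absorb this factor into the step size, so their Armijo parameter $\ell/(2D)$ corresponds to $\beta=1/2$ below.

### 2.1 Algorithm

Fix $x_0\in\mathbb R^D$, $\alpha_{\max}>0$ and $\beta,c\in(0,1)$. Iteration $k$ has three steps.

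1. Draw $\Pi_k$ independently of the past, and set $v_k=\Pi_k\nabla f(x_k)$.
2. Form a continuous surrogate $\tilde\varphi_k$ of $\varphi_k(\alpha)=f(x_k-\alpha v_k)$ on $[0,\alpha_{\max}]$. It may depend on $\Pi_k$ and on the past.
3. Apply (1.2), using one of the following rules throughout.
   - **(B) Backtracking.** Let $\alpha_k$ be the first of the *trial steps* $\alpha_{\max},c\alpha_{\max},c^2\alpha_{\max},\dots$ that satisfies $\tilde\varphi_k(\alpha)\le f(x_k)-\beta\alpha\|v_k\|^2$.
   - **(M) Capped minimization.** Let $\alpha_k$ be any minimizer of $\tilde\varphi_k$ on $[0,\alpha_{\max}]$.

All choices are measurable. If $v_k=0$, we set $\alpha_k=\alpha_{\max}$. Under rule (M), read $\beta=c=1/2$ in the formulas below.

### 2.2 Convergence Results

**Assumption 2.1.** The function $f$ is convex, $\nabla f$ is $L$-Lipschitz, and $\mathcal X^*\ne\emptyset$.

**Assumption 2.2.** For some $\eta\ge0$, all $k$ and all $\alpha\in[0,\alpha_{\max}]$,

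$$|\tilde\varphi_k(\alpha)-\varphi_k(\alpha)|\le\eta\|v_k\|^2/L.$$

**Theorem 2.3.** *Let $1\le\ell\le D$. There are $\eta_0>0$ and $C<\infty$, depending only on $D,\ell,\beta,c$ and $L\alpha_{\max}$, with the following property. Under Assumptions 2.1 and 2.2 with $\eta\le\eta_0$, both rules satisfy*

$$\mathbb E\sum_{k=0}^\infty\|x_{k+1}-x_k\|\le C\operatorname{dist}(x_0,\mathcal X^*).\tag{2.1}$$

*Almost surely, $x_k$ converges to a point of $\mathcal X^*$, and $f(x_k)-f^*=o(1/k)$.*

**Remark 2.4.** The cap may be arbitrarily large compared with $1/L$. The theorem therefore covers runs in which the search keeps changing the step size indefinitely.

**Remark 2.5.** The constants are uniform over the function class. They come from a compactness argument, and we do not obtain numerical values for them.

### 2.3 Proof of Theorem 2.3

Replace $f$ by $f/L$ and each step size $\alpha$ by $L\alpha$, so that $L=1$.

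**Sufficient Decrease.** Since $\langle\nabla f(x_k),v_k\rangle=\|v_k\|^2$,

$$-\alpha\|v_k\|^2\le\varphi_k(\alpha)-f(x_k)\le(-\alpha+\alpha^2/2)\|v_k\|^2.\tag{2.2}$$

Let $\alpha_\circ$ be the largest trial step not exceeding $1-\beta$. Put $\gamma=\beta\alpha_\circ/4$, and assume $\eta\le\beta(1-\beta)\alpha_\circ/2$.

Under (B), the step $\alpha_\circ$ passes the test, so $f$ decreases by at least $(\beta\alpha_\circ-\eta)\|v_k\|^2$. Under (M), comparison with $\alpha_\circ$ gives a decrease of at least $(\alpha_\circ/2-2\eta)\|v_k\|^2$. In both cases the decrease is at least $\gamma\|v_k\|^2$. The left inequality in (2.2) then gives $\alpha_k\ge\gamma$.

**The Objective Seen from the Iterate.** Let $\mathcal H$ be the set of convex functions $h$ on $\mathbb R^D$ with 1-Lipschitz gradient and $h(0)=0$. Give it the topology of locally uniform convergence, under which gradients also converge locally uniformly. Write $T_yh=h(y+\cdot)-h(y)$.

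A *path* is a sequence $\omega=(h_0,(\Pi_k,\alpha_k)_{k\ge0})$, where $h_0\in\mathcal H$, each $\Pi_k$ is an orthogonal projection of rank $\ell$, and $\alpha_k\in[\gamma,\alpha_{\max}]$. It determines

$$g_k=\nabla h_k(0),\quad v_k=\Pi_kg_k,\quad s_k=-\alpha_kv_k,\quad h_{k+1}=T_{s_k}h_k,\quad X_n=\sum_{k<n}s_k.$$

Paths form a Polish space $\Omega$. These quantities are continuous on it, as is the shift $S\omega=(h_1,(\Pi_{k+1},\alpha_{k+1})_{k\ge0})$.

Call a path *$\eta$-admissible* if, for every $k$, we have $h_k(s_k)\le-\gamma\|v_k\|^2$ and the condition for the chosen rule holds.

- For (B), $\alpha_k$ is a trial step. The quantity $h_k(-\alpha v_k)+\beta\alpha\|v_k\|^2$ is at most $\eta\|v_k\|^2$ at $\alpha=\alpha_k$, and at least $-\eta\|v_k\|^2$ at every larger trial step.
- For (M), $h_k(s_k)\le h_k(-\alpha v_k)+2\eta\|v_k\|^2$ for every $\alpha\in[0,\alpha_{\max}]$.

These are closed conditions. They allow ties to be broken arbitrarily.

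An *$\eta$-run* is a random $\eta$-admissible path with a filtration $(\mathcal F_k)$ such that $h_0$ is $\mathcal F_0$-measurable, $(\Pi_k,\alpha_k)$ is $\mathcal F_{k+1}$-measurable, and $\Pi_k$ is uniform and independent of $\mathcal F_k$. In particular,

$$\mathbb E[\|v_k\|^2\mid\mathcal F_k]=\theta\|g_k\|^2.\tag{2.3}$$

The algorithm produces an $\eta$-run with $h_k=T_{x_k}f$. A *stationary run* is a $0$-run whose law is invariant under $S$.

Two operations preserve $\eta$-runs. We may shift by a stopping time and condition on an event known at that time. We may also replace $h_0$ by $m^{-2}h_0(m\,\cdot)$ for an $\mathcal F_0$-measurable $m>0$. This divides $g_k,v_k,s_k$ by $m$.

On an admissible path, $\gamma\sum_{k<n}\|v_k\|^2\le-h_0(X_n)$ and $\sum_{k<n}\|s_k\|\le\alpha_{\max}(n\sum_{k<n}\|v_k\|^2)^{1/2}$. With $\Gamma=\alpha_{\max}/\gamma$, it follows that

$$-h_0(X_n)\le b\|X_n\|\quad\Longrightarrow\quad\sum_{k<n}\|v_k\|^2\le\Gamma^2b^2n,\qquad\sum_{k<n}\|s_k\|\le\alpha_{\max}\Gamma bn.\tag{2.4}$$

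By convexity, the hypothesis always holds with $b=\|g_0\|$.

Finally, define the *defect*

$$e_n=\sup\big\{(\|X_n-z\|-\|z\|)_+:\ h_0(z)\le h_0(X_n)\big\}.\tag{2.5}$$

It measures how far $n$ steps can move away from a point of the final sublevel set. Clearly $0\le e_n\le\|X_n\|$.

We need four lemmas. The first bounds length in terms of defects.

**Lemma 2.6.** *There is $A=A(D)$ with the following property. Let $z_0,\dots,z_J,z_*\in\mathbb R^D$ and $\epsilon_0,\dots,\epsilon_{J-1}\ge0$ satisfy*

$$\|z_{i+1}-z\|\le\|z_i-z\|+\epsilon_i\quad\text{for all }i<J\text{ and }z\in\{z_{i+1},\dots,z_J,z_*\}.$$

*Then $\sum_{i<J}\|z_{i+1}-z_i\|\le A\big(\|z_0-z_*\|+\sum_{i<J}\epsilon_i\big)$.*

The second produces stationary runs. For a run and a stopping time $N$ with $0<\mathbb EN<\infty$, define the *occupation law* $Q$ by

$$\mathbb E_Q\Phi=\frac1{\mathbb EN}\,\mathbb E\sum_{k<N}\Phi\circ S^k.$$

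**Lemma 2.7.**

*(a) Let $Q_j$ be laws of $\eta_j$-runs, with $\eta_j\to0$ and $\mathbb E_{Q_j}\|v_0\|^2\le b$. A subsequence converges weakly to the law $Q$ of a $0$-run with $\mathbb E_Q\|v_0\|^2\le b$. Along it, $\mathbb E_Q\Phi\le\liminf\mathbb E_{Q_j}\Phi$ whenever $\Phi$ is lower semicontinuous and $|\Phi|\le\mathrm{const}\cdot\|g_0\|$.*

*(b) An occupation law of an $\eta$-run is the law of an $\eta$-run. If the $Q_j$ in (a) are occupation laws with $\mathbb EN_j\to\infty$, then $Q$ is stationary.*

*(c) Almost every ergodic component of a stationary run is a stationary run.*

The third is the main step. Although single steps are biased, the velocity of an ergodic run is a negative multiple of a limit of gradients.

**Lemma 2.8.** *Consider an ergodic stationary run with $0<\mathbb E\|g_0\|^2<\infty$. The set $G=\overline{\nabla h_0(\mathbb R^D)}$ is almost surely constant. There are $a\in G\setminus\{0\}$ and $\lambda>0$ such that*

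$$\mathbb Es_0=-\lambda a,\qquad\mathbb Eh_0(s_0)=-\lambda\|a\|^2,\qquad\lambda\|a\|\ge\gamma\theta\,(\mathbb E\|g_0\|^2)^{1/2}.$$

The fourth transfers this conclusion to the algorithm.

**Lemma 2.9.** *There are $n\in\mathbb N$, $K_0<\infty$ and $\eta_0>0$ with the following property. Put $\Phi=\|X_n\|-Ae_n$. Consider an $\eta_0$-run with $\|g_0\|=1$, and a bounded stopping time $N$ such that $\|g_k\|\ge1/2$ for $k<N$. Then*

$$\mathbb E\sum_{k<N}\Phi\circ S^k\ge\mathbb EN-K_0.$$

The lemmas are proved in Appendices A–D.

*Proof of Theorem 2.3.* Take $n,K_0,\eta_0,\Phi$ from Lemma 2.9, decreasing $\eta_0$ if necessary so that sufficient decrease holds. Let $x^*$ be the minimizer nearest to $x_0$, and put $R=\|x_0-x^*\|$. Then $\|g_0\|\le R$. Fix a horizon $K$.

For each $r<n$, apply Lemma 2.6 to $z_i=x_{r+in}$, with $z_*=x^*$ and $\epsilon_i=e_n\circ S^{r+in}$. Its hypothesis holds because objective values never increase. Summing over $r$ and using (2.4) gives

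$$\sum_{k<K}\Phi\circ S^k\le A\sum_{r<n}\|x_r-x^*\|\le An(1+\alpha_{\max}\Gamma n)R.\tag{2.6}$$

Next, divide time according to the size of the gradient. Set $\tau_0=0$ and $m_p=\|g_{\tau_p}\|$, and let

$$\tau_{p+1}=K\wedge\inf\{k>\tau_p:\|g_k\|\le m_p/2\}.$$

On $\{\tau_p<K\}$ we have $m_p\le2^{-p}R$. If also $m_p>0$, shift to time $\tau_p$ and rescale by $m_p$. Lemma 2.9 applies after conditioning on any event known at that time, so

$$\mathbb E\Big[\sum_{\tau_p\le k<\tau_{p+1}}\Phi\circ S^k\,\Big|\,\mathcal F_{\tau_p}\Big]\ge m_p\,\mathbb E[\tau_{p+1}-\tau_p\mid\mathcal F_{\tau_p}]-K_0m_p.$$

If $m_p=0$, the iterates have stopped and both sides vanish. Summing over $p$ and using (2.6), we obtain

$$\mathbb E\sum_pm_p(\tau_{p+1}-\tau_p)\le\big(An(1+\alpha_{\max}\Gamma n)+2K_0\big)R.$$

By (2.4), the length traveled between $\tau_p$ and $\tau_{p+1}$ is at most $\alpha_{\max}\Gamma m_p(\tau_{p+1}-\tau_p)$. Letting $K\to\infty$ proves (2.1).

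Thus $x_k$ converges almost surely. Since $\|v_k\|\le\|g_k\|$, equation (2.3) gives $\mathbb E[\|s_k\|\mid\mathcal F_k]\ge\gamma\theta\|g_k\|$. Hence $\sum_k\|g_k\|<\infty$ almost surely, and

$$\sum_k(f(x_k)-f^*)\le\sup_k\|x_k-x^*\|\sum_k\|g_k\|<\infty.$$

The limit is therefore a minimizer. The gaps are nonincreasing and summable, so they are $o(1/k)$. ∎

### 2.4 Examples of Admissible Searches

**High-Fidelity Search.** Taking $\tilde\varphi_k=\varphi_k$ gives $\eta=0$. With rule (B), this is the backtracking method analyzed in Appendix B of Cheng et al. (2025).

**Fixed Steps.** Suppose $\alpha_{\max}<2/L$, $\eta=0$ and $\beta=1-L\alpha_{\max}/2$. The first trial step is always accepted, so (2.1) also holds for SSD with any fixed step in $(0,2/L)$.

**Bi-Fidelity Search.** Suppose $f-\rho f^{\rm LF}$ is $W$-Lipschitz. The surrogate of Cheng et al. (2025) adds to $\rho f^{\rm LF}(x_k-\alpha v_k)$ a piecewise linear interpolant of the discrepancy on $n_k$ equal subintervals. Its error is at most $W\|v_k\|\alpha_{\max}/(2n_k)$. Theorem 2.3 therefore applies when

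$$n_k\ge\frac{WL\alpha_{\max}}{2\eta_0\|v_k\|}.$$

The model $f^{\rm LF}$ need not be convex or smooth. The theorem does not cover their practical implementation, which uses $n_k=1$, finite differences and normalized directions.

## 3 Exact Line Search with Stochastic Subspace Descent

Now let $\alpha_k$ be any measurably chosen minimizer of $\varphi_k$ over $[0,\infty)$.

**Theorem 3.1.** *Let $1\le\ell<D$ and $\delta\in(0,1)$. There is a coercive convex function $F:\mathbb R^2\to\mathbb R$, with 1-Lipschitz gradient and solution set $[-1,1]\times\{0\}$, for which the following holds. Let $f(x)=F(x^{(1)},x^{(2)})$. From a suitable $x_0$, with probability at least $1-\delta$, the first two coordinates of the exact line search iterates accumulate at both $(-1,0)$ and $(1,0)$.*

This $f$ satisfies Assumption 2.1, so every capped search converges on it. The construction holds the iterate in a sharp groove near one end of the segment until a nearly horizontal line is drawn. That line carries it to the other end.

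**Search Directions.** Let $g\ne0$ and $\ell<D$. The vector $v=\Pi g$ lies on the sphere

$$\Sigma_g=\{v:\|v\|^2=\langle g,v\rangle\}.$$

Its law has the same null sets as surface measure on $\Sigma_g$. Indeed, both are invariant under orthogonal maps fixing $g$, and under both $\langle g,v\rangle/\|g\|^2$ has a beta distribution.

In the plane of the first two coordinates, each iteration minimizes $F$ on a random line through the current point. Away from the solution set, the conditional law of its direction is a rotation of one fixed atomless law with full support. Below, *slope* means absolute slope, and vertical lines have slope $\infty$. By compactness of the circle, uniformly over the past:

- the slope is at most $\sigma$ with probability at least some $\underline\pi(\sigma)>0$;
- the slope lies in a given interval of length $\kappa$ with probability at most $\overline\pi(\kappa)$, where $\overline\pi(\kappa)\to0$ as $\kappa\to0$.

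**One Crossing.** Put $a_j=1+2^{-j}$ and $d_j=2^{-j}/10$. At stage $j\ge0$, use the coordinates $\xi=(-1)^jx^{(1)}$ and $y=x^{(2)}$, and let

$$J_j=\{-a_j<\xi<-a_j+d_j,\ y=0\}.$$

**Lemma 3.2.** *Let $0<\kappa\le\sigma\le1/10$ and $\Lambda=d_{j+1}/(8\sigma)$. There is a convex Lipschitz function $F_j\ge0$ with these properties.*

*(i) Its zero set lies in $[-a_j,a_j]\times[-4\sigma,4\sigma]$ and contains a neighborhood of $(-a_{j+1},a_{j+1})\times\{0\}$.*

*(ii) On a line through $q\in J_j$ with slope at least $\sigma+\kappa$, its unique minimizer is $q$.*

*(iii) On a line through $q\in J_j$ with slope in $[\kappa,\sigma]$, its unique minimizer is the point where $\xi+\Lambda|y|=a_{j+1}$. At that point $\kappa\le|y|\le4\sigma$.*

The proof is in Appendix E.

*Proof of Theorem 3.1.* Put $\delta_j=2^{-j}\delta/6$. We construct the stages inductively, together with compact segments $I_j\subset J_j$. Let $I_0$ be a single point, which is the starting point.

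*Parameters.* Choose a compact segment $I_j'\subset J_j$ containing $I_j$ in its relative interior. Choose $\sigma_j\le2^{-j}/10$, and set $\Lambda_j=d_{j+1}/(8\sigma_j)$, with $\sigma_j$ so small that:

- all earlier $F_i$ vanish on $[-a_{j+1},a_{j+1}]\times[-4\sigma_j,4\sigma_j]$, which is possible by (i);
- $\sigma_j\le1/\Lambda_{j-1}$ if $j\ge1$;
- $\overline\pi(2/\Lambda_j)\le\delta_j$.

Choose $N_j$ with $(1-\underline\pi(\sigma_j))^{N_j}\le\delta_j$, and then $\kappa_j\le\sigma_j$ with $2N_j\overline\pi(\kappa_j)\le\delta_j$. Take $F_j$ from Lemma 3.2.

Call a line *$j$-good* if it meets $I_j'$ and has slope in $[\kappa_j,\sigma_j]\cup[\sigma_j+\kappa_j,\infty]$. These lines form a compact family. The minimizer $z^*$ of $F_j$ on such a line depends continuously on the line, and all earlier $F_i$ vanish at $z^*$.

A line of slope at least $2/\Lambda_j$ through a minimizer of type (iii) meets the axis at a point with

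$$a_{j+1}-\tfrac34d_{j+1}\le\xi\le a_{j+1}-\tfrac12\Lambda_j\kappa_j.$$

These points form a compact subset of $J_{j+1}$. We can therefore choose $\zeta_j\in(0,d_{j+1}]$ and a compact segment $I_{j+1}\subset J_{j+1}$ so that every line of slope at least $2/\Lambda_j$ passing within $\zeta_j$ of such a minimizer meets $I_{j+1}$. Decrease $\zeta_j$ so that $I_j'$ contains all axis points within $2N_j\zeta_j/\kappa_j$ of $I_j$.

By compactness, there is $\epsilon_j>0$ such that, on every $j$-good line, $F_j\ge F_j(z^*)+3\epsilon_j$ at the two points at distance $\zeta_j$ from $z^*$.

*The function.* Let $\tilde F_j$ be a Moreau envelope of $F_j$ with $|\tilde F_j-F_j|\le\epsilon_j/2$. It is convex and nonnegative, has Lipschitz gradient, and has the same zero set as $F_j$. Choose $w_j>0$ so small that $w_j\nabla\tilde F_j$ is $2^{-j-1}$-Lipschitz and

$$w_j\tilde F_j\le2^{-j-1}w_i\epsilon_i\quad\text{on }[-3,3]^2,\text{ for all }i<j.$$

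Set $F=\sum_jw_j\tilde F_j$. Every term and its gradient vanish at the origin, so the series defines a convex function with 1-Lipschitz gradient. By (i), its zero set is $[-1,1]\times\{0\}$. This set is compact, so $F$ is coercive.

On a $j$-good line, compare $z^*$ with the two points at distance $\zeta_j$. The terms with index below $j$ are nonnegative and vanish at $z^*$. At all three points, the remaining terms sum to within $w_j\epsilon_j$ of $w_jF_j$. Thus $F$ is smaller at $z^*$ than at the other two points. By convexity, every minimizer of $F$ on the line lies within $\zeta_j$ of $z^*$.

*The trajectory.* Suppose the iterate is within $\zeta_j$ of $I_j$. A line of slope at least $\kappa_j$, through a point within $\zeta_j$ of an axis point $q$, meets the axis within $2\zeta_j/\kappa_j$ of $q$. Hence, for up to $N_j$ iterations, lines of slope at least $\sigma_j+\kappa_j$ are $j$-good and keep the iterate within $\zeta_j$ of their crossing points.

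The first line in this period with slope in $[\kappa_j,\sigma_j]$ is also $j$-good. It carries the iterate within $\zeta_j$ of a minimizer of type (iii). If the following line has slope at least $2/\Lambda_j\ge\sigma_{j+1}+\kappa_{j+1}$, it is $(j+1)$-good and leaves the iterate within $\zeta_{j+1}$ of $I_{j+1}$. All these iterates have $|x^{(1)}|>1$, so the bounds on directions apply.

There are three ways for this sequence to fail: a slope falls in $[0,\kappa_j)\cup(\sigma_j,\sigma_j+\kappa_j)$, all $N_j$ slopes exceed $\sigma_j$, or the final line has slope below $2/\Lambda_j$. Each has conditional probability at most $\delta_j$. All stages therefore succeed with probability at least $1-3\sum_j\delta_j=1-\delta$. The segments $I_j$ approach the two endpoints alternately, which proves the theorem. ∎

## 4 Conclusion

A line search biases the steps of SSD. With any finite cap on the step size, the trajectory still has finite expected length on every smooth convex function with a minimizer. Without a cap, a rare search direction can carry the iterate across the solution set, and this can happen infinitely often.

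It remains open to find explicit values of $C$ and $\eta_0$. It also remains open whether the result holds for coordinate subspaces, since our proof uses both the reflection symmetry and the full support of uniform sampling.

## A Proof of Lemma 2.6

Put $E_i=\sum_{l<i}\epsilon_l$, $M=2(D+1)$ and $r=1/(2\sqrt M)$. For a unit vector $u$, define

$$H_i(u)=\max_{i\le j\le J}\{\langle u,z_j\rangle-(2M+1)E_j\}.$$

This is nonincreasing in $i$. Fix $i<J$, and call $j>i$ *far* if $\|z_j-z_i\|>M(E_j-E_i)$.

Let $j<j'$ be far, and write $p=z_j-z_i$, $q=z_{j'}-z_i$ and $e=E_j-E_i$. Summing the hypothesis with $z=z_{j'}$ gives $\|q-p\|\le\|q\|+e$. Squaring and using $e<\|p\|/M$, we get

$$\langle p,q\rangle\ge-\|p\|\|q\|/M.$$

Let $\bar u$ be the point of least norm in the convex hull of the unit vectors $(z_j-z_i)/\|z_j-z_i\|$ with $j$ far. By Carathéodory's theorem, it is a convex combination of at most $D+1$ of them. Therefore

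$$\|\bar u\|^2\ge\frac1{D+1}-\frac1M=4r^2.$$

Each of these unit vectors has inner product at least $\|\bar u\|\ge2r$ with $\bar u/\|\bar u\|$. Thus, on the spherical cap $\|u+\bar u/\|\bar u\|\|\le r$, every far $j$ satisfies $\langle u,z_i-z_j\rangle\ge r\|z_j-z_i\|$. If no index is far, take any cap of this radius.

An index $j>i$ that is not far satisfies $\langle u,z_i-z_j\rangle+2M(E_j-E_i)\ge\|z_j-z_i\|$. The hypothesis also gives $\|z_{i+1}-z_i\|\le2\|z_j-z_i\|+\epsilon_i$ for all $j>i$. On the cap, it follows that

$$H_i(u)-H_{i+1}(u)\ge\min_{j>i}\big(r\|z_j-z_i\|+\epsilon_i\big)\ge\tfrac r2\|z_{i+1}-z_i\|.$$

The measure of the cap depends only on $D$. Integrate over the sphere and sum over $i$. Since $\|z_j-z_*\|\le\|z_0-z_*\|+E_J$ for all $j$, we have

$$H_0(u)-H_J(u)\le2\|z_0-z_*\|+(2M+3)E_J,$$

and the lemma follows. ∎

## B Proof of Lemma 2.7

A law concentrated on $\eta$-admissible paths is the law of an $\eta$-run exactly when

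$$\mathbb E\big[\chi\big(h_0,(\Pi_l,\alpha_l)_{l<i}\big)\,\psi(\Pi_i)\big]=0\tag{B.1}$$

for every $i$, every bounded continuous $\chi$, and every continuous $\psi$ with mean zero under the uniform law. A countable family of these identities suffices.

(a) The sets $\{\|g_0\|\le r\}$ are compact in $\Omega$ by the Arzelà–Ascoli theorem. Since $\mathbb E_{Q_j}\|g_0\|^2\le b/\theta$, the laws are tight. The identities (B.1) and the second moment bound pass to a weak limit.

For each $\eta>0$, the closed set of $\eta$-admissible paths has full limiting measure. Their intersection is the set of $0$-admissible paths. The assertion about $\Phi$ follows from the portmanteau theorem and uniform integrability of $\|g_0\|$.

(b) An occupation law is a mixture of the laws of $S^k\omega$ conditioned on $\{N>k\}\in\mathcal F_k$. Each satisfies (B.1). For bounded $\Phi$, telescoping gives

$$|\mathbb E_{Q_j}(\Phi\circ S)-\mathbb E_{Q_j}\Phi|\le2\sup|\Phi|/\mathbb EN_j.$$

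Since $S$ is continuous, the limit is invariant.

(c) Let $Z$ be the integrand in (B.1). The variables $Z\circ S^k$ are bounded martingale differences, so their averages tend to zero almost surely. By Birkhoff's theorem, almost every ergodic component satisfies (B.1), simultaneously for a countable family of test functions. Admissibility also passes to almost every component. ∎

## C Proof of Lemma 2.8

Translation does not change the range of a gradient, so ergodicity makes $G$ constant. It is convex, being the closure of the domain of the convex conjugate of $h_0$ (Rockafellar, 1970, Theorems 23.4 and 23.5).

Write $\bar s=\mathbb Es_0$ and $\mu=\mathbb Eh_0(s_0)$. Both are finite, since $|h_0(s_0)|\le\|g_0\|\|s_0\|$. Birkhoff's theorem gives, almost surely,

$$X_n/n\to\bar s,\qquad h_0(X_n)/n\to\mu\le-\gamma\theta\,\mathbb E\|g_0\|^2<0.\tag{C.1}$$

### C.1 The objective is affine along the velocity

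For any $y$, convexity gives

$$h_0(X_n)\ge h_0(y)+\langle\nabla h_0(y),X_n-y\rangle,$$

$$0\ge h_0(X_n)+h_n(y)-\langle\nabla h_n(y),X_n+y\rangle.$$

By Poincaré recurrence, almost surely $h_n\to h_0$ along a subsequence. Divide both inequalities by $n$ and pass to the limit along it. This yields

$$\langle p,\bar s\rangle=\mu\qquad\text{for all }p\in G.\tag{C.2}$$

In particular $0\notin G$. Taking $p=g_0$ and expectations also gives $\|\bar s\|\ge\gamma\theta(\mathbb E\|g_0\|^2)^{1/2}$.

Let $Y=\operatorname{span}(G-G)$ and $U=Y^\perp$, with projections $P_Y$ and $P_U$. All points of $G$ have the same projection $a$ onto $U$, and

$$h_k(x)=\langle a,x\rangle+h_k(P_Yx).\tag{C.3}$$

By (C.2), $\bar s\in U$ and $\langle a,\bar s\rangle=\mu<0$. It remains to show that $\bar s$ is parallel to $a$ and that $a\in G$.

If $\ell=D$, then $\bar s=-\mathbb E[\alpha_0g_0]=-(\mathbb E\alpha_0)p$ for some $p\in G$, because $G$ is closed and convex. Since $\bar s\in U$, we have $p=a$, and both claims follow. Assume from now on that $\ell<D$.

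### C.2 The velocity is parallel to $a$

If $\dim U=1$, this is immediate. Suppose $\dim U\ge2$, and condition on $h_0$. As noted in Section 3, the law of $v=v_0$ has the same null sets as surface measure on $\Sigma_{g_0}$.

Under normalized surface measure and given $P_Yv$, the vector $P_Uv$ is uniform on a sphere in $U$ whose radius is almost surely positive. Hence $\langle a,v\rangle$ has no conditional atoms. By (C.3), on $\Sigma_{g_0}$,

$$h_0(-\alpha v)+\beta\alpha\|v\|^2=h_0(-\alpha P_Yv)+\beta\alpha\langle g_0,P_Yv\rangle-(1-\beta)\alpha\langle a,v\rangle.$$

Ties in rule (B) therefore have probability zero.

For rule (M), the convex function $\alpha\mapsto h_0(-\alpha P_Yv)-\alpha t$ has more than one minimizer on $[0,\alpha_{\max}]$ for at most countably many $t$. So under either rule, the $0$-admissible step is almost surely unique.

Let $u\in U$ be orthogonal to $a$. Reflection in $u^\perp$ preserves $h_0$, $g_0$ and the law of $v_0$. It therefore preserves the unique step size. This gives $\mathbb E\langle u,s_0\rangle=0$. Hence $\bar s=-\lambda a$, and $\mu=-\lambda\|a\|^2$ shows that $\lambda>0$.

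### C.3 The vector $a$ belongs to $G$

We use induction on $\dim Y$. If $\dim Y=0$, then $G=\{a\}$. Suppose the lemma holds in smaller dimensions and that $a\notin G$. Separation within $a+Y$ gives a unit vector $w\in Y$ and $\sigma>0$ with

$$\langle p,w\rangle\le-\sigma\qquad\text{for all }p\in G.\tag{C.4}$$

We will show that the run makes arbitrarily long excursions in direction $w$. Its returns from them will contradict the induction hypothesis.

**A stationary position.** Fix $p_0$ in the relative interior of $G$. The set $\{z\in Y:\nabla h_k(z)=p_0\}$ is nonempty and compact (Rockafellar, 1970, Theorem 23.4, applied on $Y$). Let $-y_k$ be its lexicographically largest point. This is a Borel function of $h_k$, so $(y_k)$ is stationary and adapted. By (C.3),

$$y_{k+1}=y_k+P_Ys_k.$$

The function $T_{-y_k}h_k$ does not depend on $k$. By ergodicity it equals a fixed $h_\circ$, so $h_k=T_{y_k}h_\circ$ and $\nabla h_\circ(0)=p_0$.

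The function $\Delta(y)=h_\circ(y)-\langle p_0,y\rangle$ is nonnegative and invariant under translation by $U$. Consequently,

$$\Delta(y_n)-\Delta(y_0)=h_0(X_n)-\langle p_0,X_n\rangle.\tag{C.5}$$

**Long excursions occur.** For $R>0$, put

$$\mathcal A_R=\{y:\langle w,y\rangle\ge2R,\ \Delta(y)\le3\|p_0\|\langle w,y\rangle\},\qquad\mathcal B_R=\{y:\langle w,y\rangle\le R\}.$$

By (C.4), the point $v=\langle g_k,w\rangle w$ of $\Sigma_{g_k}$ satisfies the open condition

$$-\langle w,v\rangle>\tfrac12\max\{\|v\|,\sigma\}.$$

Thus $v_k$ satisfies it with positive conditional probability. Fix a bounded set that contains $y_0$ with positive probability. For every $n$, with positive probability $y_0$ lies in this set and $v_0,\dots,v_{n-1}$ all satisfy the condition. On that event, (C.5) and $h_0(X_n)\le0$ give

$$\langle w,X_n\rangle\ge\tfrac12\max\{\|X_n\|,n\gamma\sigma\},\qquad\Delta(y_n)\le\Delta(y_0)+2\|p_0\|\langle w,X_n\rangle.$$

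For large $n$ this forces $y_n\in\mathcal A_R$. By stationarity, $\mathbb P(y_0\in\mathcal A_R)>0$ for every $R$. Also $\mathbb P(y_0\in\mathcal B_R)>0$ for large $R$.

**The return journey.** For such $R$, let $\tau'$ be the first visit to $\mathcal A_R$, and let $\tau$ be the first visit to $\mathcal B_R$ after time zero. Both sets are visited infinitely often. By stationarity, the event $\{y_0\in\mathcal B_R,\ \tau'<\tau\}$ therefore has positive probability. Kac's lemma gives $\mathbb E[\tau;\,y_0\in\mathcal B_R]\le1$.

Condition on this event, shift to time $\tau'$, and put $N=\tau-\tau'$. We obtain a $0$-run and a stopping time of finite mean. In the shifted indexing, $y_0\in\mathcal A_R$, $y_N\in\mathcal B_R$, and $\|y_k\|>R$ for $k<N$. Hence

$$\|X_N\|\ge-\langle w,X_N\rangle\ge\tfrac12\langle w,y_0\rangle\ge R.$$

Equation (C.5) now gives

$$-h_0(X_N)\le\Delta(y_0)+\|p_0\|\|X_N\|\le7\|p_0\|\|X_N\|.$$

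By (2.4), $\sum_{k<N}\|v_k\|^2\le49\Gamma^2\|p_0\|^2N$ and $N\ge R/(7\alpha_{\max}\Gamma\|p_0\|)$. Lemma 2.7 therefore applies to these occupation laws as $R\to\infty$. It yields a stationary run $Q$ with finite second moment and

$$\mathbb E_Q\langle w,s_0\rangle\le0.\tag{C.6}$$

**The dimension drops.** For every $R$, the law of $h_0$ under $Q$ is concentrated on the closure of $\{T_yh_\circ:y\in Y,\ \|y\|\ge R\}$. Thus $Q$-almost every $h_0$ is a limit of functions $T_{y^j}h_\circ$ with $y^j\in Y$ and $\|y^j\|\to\infty$. In particular, its gradients lie in $G$.

Pass to a subsequence with $y^j/\|y^j\|\to d\in Y$. Monotonicity of the gradient gives, for all $x,x'$,

$$\langle\nabla h_\circ(y^j+x)-\nabla h_\circ(x'),\,y^j+x-x'\rangle\ge0.$$

Dividing by $\|y^j\|$ and taking limits shows that $\nabla h_0(x)$ maximizes $\langle\cdot,d\rangle$ over $G$. This functional is not constant on $G$, since $0\ne d\in Y$. So the gradient range of $h_0$ has smaller affine dimension than $G$.

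The induction hypothesis now applies to almost every ergodic component of $Q$. Each has velocity $-\lambda'a'$ with $\lambda'>0$ and $a'\in G$. By (C.4), this velocity has positive inner product with $w$, contradicting (C.6). Hence $a\in G$. ∎

## D Proof of Lemma 2.9

**Properties of the defect.** Sublevel sets shrink along an admissible path, so

$$e_{n+m}\le e_n+e_m\circ S^n.\tag{D.1}$$

The function $e_n$ is also upper semicontinuous on $\Omega$. To see this, let $\omega^j\to\omega$, and choose points $z^j$ that nearly attain the supremum in (2.5). Any finite limit point of $z^j$ is feasible for $\omega$.

If instead $\|z^j\|\to\infty$, pass to a subsequence with $z^j/\|z^j\|\to d$. Convexity of the sublevel sets makes $X_n+td$ feasible for $\omega$ for all $t\ge0$. Moreover,

$$\|X_n^j-z^j\|-\|z^j\|\longrightarrow-\langle d,X_n\rangle=\lim_{t\to\infty}\big(t-\|X_n+td\|\big).$$

In either case, $\limsup_je_n(\omega^j)\le e_n(\omega)$.

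For fixed $n$, both $e_n$ and $\|X_n\|$ are bounded by a constant times $\|g_0\|$, because $\|g_{k+1}\|\le(1+\alpha_{\max})\|g_k\|$.

**Stationary runs have sublinear defect.** Let $\mathcal S$ be the set of laws of stationary runs with $\mathbb E\|v_0\|^2\le\Gamma^2$ and $\|g_0\|\ge1/2$ almost surely. It is weakly compact by Lemma 2.7(a) and continuity of $S$.

Fix $Q\in\mathcal S$ and apply Lemma 2.8 to an ergodic component. By (C.1), almost surely

$$X_n/n\to-\lambda a,\qquad h_0(X_n)/n\to-\lambda\|a\|^2.$$

Let $0<\epsilon\le\|a\|/3$. Since $a\in G$, there is $p=\nabla h_0(y)$ with $\|p-a\|\le\epsilon$. Every $z$ with $h_0(z)\le h_0(X_n)$ satisfies

$$\langle p,z\rangle\le h_0(X_n)-h_0(y)+\langle p,y\rangle=-n\lambda\|a\|^2+o(n).$$

Because $\|p\|^2<2\|a\|^2$, for large $n$ and all such $z$,

$$\|z+n\lambda p\|^2-\|z\|^2=n\lambda\big(n\lambda\|p\|^2+2\langle p,z\rangle\big)<0.$$

It follows that $e_n\le\|X_n+n\lambda p\|\le n\lambda\epsilon+o(n)$. Thus $e_n/n\to0$ almost surely under $Q$. These variables are bounded in $L^2(Q)$, so $\mathbb E_Qe_n/n\to0$.

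**Uniformity.** The functions $Q\mapsto2^{-i}\mathbb E_Qe_{2^i}$ are upper semicontinuous on $\mathcal S$. By (D.1) they decrease to zero, and by Dini's theorem they do so uniformly.

On the other hand, Lemma 2.8 and Jensen's inequality, applied to each ergodic component, give $\mathbb E_Q\|X_n\|\ge n\gamma\theta/2$. We can therefore fix $n$ such that $\Phi=\|X_n\|-Ae_n$ satisfies

$$\mathbb E_Q\Phi\ge2\qquad\text{for all }Q\in\mathcal S.\tag{D.2}$$

**Finite runs.** Suppose no pair $(K_0,\eta_0)$ works for this $n$. Then there are $\eta_j$-runs with $\eta_j\to0$, and stopping times $N_j$ as in the statement, such that

$$\mathbb E\sum_{k<N_j}\Phi\circ S^k<\mathbb EN_j-j.\tag{D.3}$$

Let $Q_j$ be their occupation laws. By (2.4), $\mathbb E_{Q_j}\|v_0\|^2\le\Gamma^2$. The numbers $\mathbb E_{Q_j}|\Phi|$ are therefore bounded, and (D.3) forces $\mathbb EN_j\to\infty$. Also $\|g_0\|\ge1/2$ almost surely under each $Q_j$.

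By Lemma 2.7, a subsequence converges to some $Q\in\mathcal S$. Since $\Phi$ is lower semicontinuous, $\mathbb E_Q\Phi\le\liminf\mathbb E_{Q_j}\Phi\le1$. This contradicts (D.2). ∎

## E Proof of Lemma 3.2

Put $t=\xi+a_j-2d_j$ and $p=4/d_j$. For a small $r_0\in(0,\sigma)$ chosen below, define

$$F_j=(|y|-\sigma t)_++\frac\kappa4\int_{r_0}^1(|y|-rt)_+\,r^p\,dr+(\xi+\Lambda|y|-a_{j+1})_+.$$

Each term is convex, nonnegative and Lipschitz. The integral is 1-Lipschitz.

(i) If $F_j=0$, then $t\ge0$, $\xi\le a_{j+1}$ and $|y|\le\sigma t\le4\sigma$. At an axis point with $|\xi|<a_{j+1}$, we have $t>3d_j$, and all three terms vanish nearby.

(ii) At $q$, the coordinate $t$ has a value $t_0\in(-2d_j,-d_j)$. Near $q$, the first term equals $|y|-\sigma t$ and the third vanishes. Along a line of slope $m\ge\sigma+\kappa$, the first term grows in both directions at a rate of at least

$$\frac{m-\sigma}{\sqrt{1+m^2}}\ge\frac\kappa2$$

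per unit length. For a vertical line the rate is 1. The second term is $\kappa/4$-Lipschitz. So $q$ is a strict local minimizer on the line, and by convexity it is the unique minimizer.

(iii) Parametrize the line by $t$, so that $|y|=m|t-t_0|$ with $m\in[\kappa,\sigma]$. Since $\Lambda m<1$, the quantity $\xi+\Lambda|y|$ is strictly increasing in $t$. It equals $a_{j+1}$ at exactly one point $z^*$.

At $z^*$ we have $0<t-t_0\le a_j+a_{j+1}\le7/2$. Hence $|y|\le4\sigma$ and $\xi\ge a_{j+1}-d_{j+1}/2>1$. It follows that $1<t<7/2$ and $\kappa\le|y|<t$.

For $r_0=0$, the integral near $z^*$ equals

$$\frac{|y|^{p+2}}{(p+1)(p+2)\,t^{p+1}}.$$

Its logarithmic derivative along the line is

$$\frac{p+2}{t-t_0}-\frac{p+1}t=\frac{t-(p+1)|t_0|}{t(t-t_0)}<0,$$

because $(p+1)|t_0|>4$. By compactness, the derivative of the integral at $z^*$ is bounded above by a negative constant, uniformly over $m\in[\kappa,\sigma]$ and $t_0\in[-2d_j,-d_j]$. The part of the integral over $[0,r_0]$ is $2r_0$-Lipschitz. We may therefore fix $r_0>0$ so small that the derivative remains negative on all these lines.

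By convexity, the integral is strictly decreasing up to $z^*$. On that part of the line, the first term is nonincreasing and the third is zero. Beyond $z^*$, the third term has derivative at least 1 in $t$, while the first two together have derivative at least $-\sigma-\kappa>-1$. Hence $z^*$ is the unique minimizer. ∎
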